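# A SHORT PROOF OF THE UNIFORM IMSE APPROXIMATION FOR SERIES REGRESSION UNDER A SMALL-BALL CONDITION

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the uniform approximation of Hansen (2015, *Econometric Theory* 31, 337–361) to the integrated mean squared error (IMSE) of least-squares series estimators. The proof rests on a volume comparison and a division of the sample into halves. It needs no Rosenthal inequality, covering argument, or concentration inequality. Hansen's small-ball condition and bounds on the conditional variance are retained. Smoothness of the regression function is relaxed to square integrability, and the squared length of the normalized regressors need only be of smaller order than the sample size. Under stronger growth conditions the argument extends to averages of nested regressions.

## 1. INTRODUCTION

This paper simplifies the proof of the main result of Hansen (2015, Thm. 2). Under a small-ball condition on the regressors, bounds on the error variance, and smoothness and growth conditions, that theorem shows that the IMSE of a series estimator is asymptotic to the squared approximation error plus the usual variance term, uniformly across models. Earlier work, such as Newey (1997), had supplied rates of convergence.

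The difficulty is that the IMSE is an expectation involving the inverse of the sample design matrix. Hansen first proves a Hilbert-space Rosenthal inequality, which controls high moments of the design matrix. He then adapts an argument of Ing and Wei (2003) to bound the moments of the inverse by a power of the dimension, and removes that power by iteration. Finally he separates the inverse from the score by the Cauchy–Schwarz inequality, which calls for fourth moments of the score. The closest later work we know is Mourtada (2022). He bounds the inverse moments by a PAC-Bayesian argument extending Oliveira (2016), and derives upper bounds for the expected risk under additional fourth-moment conditions.

We replace these tools with two observations. First, if a quadratic form is small at one point, then it is small on average over a ball about that point. Comparing two integrals therefore bounds the inverse moments in a single step. Second, the design matrix dominates the contribution of either half of the sample, and that contribution is independent of the other half. The inverse can therefore be separated from a sample mean using only the variance of the mean.

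Section 2 states the two resulting lemmas, and Section 3 states the theorem, which contains Hansen's Theorem 2 in full. Section 4 treats averaging over nested models. All proofs are in Section 5, and none relies on the papers cited.

## 2. TWO BOUNDS FOR THE INVERSE DESIGN MATRIX

Let $(y_i,z_i)$, $i=1,\dots,n$, be independent and identically distributed, where $z_i$ has distribution $F$ on a set $\mathcal Z$. Model $m=1,\dots,M_n$ uses a vector $x_m(z)$ of $K_m\ge1$ bounded functions. Write $x_{mi}=x_m(z_i)$ and

$$
Q_m=\mathbb E(x_{mi}x_{mi}'),\qquad \widehat Q_m=\frac1n\sum_{i=1}^n x_{mi}x_{mi}',\qquad \zeta_m^2=\sup_{z\in\mathcal Z}x_m(z)'Q_m^{-1}x_m(z),
$$

where $Q_m$ is nonsingular. Let $\lambda_m$ be the smallest eigenvalue of $\widehat Q_m$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.

**Assumption 1.** There are $\alpha,\eta\in(0,1]$ and $\psi<\infty$ such that $\mathbb P(|\ell'x_{mi}|\le u)\le\psi u^\alpha$ for every $m$, every $\ell$ with $\ell'Q_m\ell=1$, and every $u\in[0,\eta]$.

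This small-ball condition is Hansen's Assumption 1.2. Requiring $\eta,\alpha\le1$ loses nothing, since one may decrease first $\eta$ and then $\alpha$. Our bounds use the constants

$$
L=\eta^{-\alpha/2}+\psi,\qquad B=\left(15L^{4/\alpha}\right)^4 .
$$

**LEMMA 1.** *Suppose that Assumption 1 holds, $Q_m=I$, and $n\ge20\zeta_m^2/\alpha$. Then $\lambda_m>0$ almost surely, and $\mathbb E\lambda_m^{-p}\le B$ for $p=1,2$.*

**LEMMA 2.** *Suppose that Assumption 1 holds, $Q_m=I$, and $n\ge60\zeta_m^2/\alpha$. Let $\xi_i=\xi(z_i)$ be a square-integrable vector or matrix with mean zero. Then for $p=1,2$,*

$$
\mathbb E\left(\lambda_m^{-p}\left\|\frac1n\sum_{i=1}^n\xi_i\right\|^2\right)\le\frac{18B}{n}\,\mathbb E\|\xi_1\|^2. \tag{1}
$$

**Remark 1.** The statement of Lemma 1 is not new. Up to constants it follows from Mourtada (2022, Cor. 4), which also allows unbounded regressors. The idea of averaging the quadratic form over nearby directions comes from that paper and from Oliveira (2016). Our proof replaces the PAC-Bayesian inequality with an inclusion of sets, and it reaches the moment without first bounding a tail probability.

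**Remark 2.** Lemma 2 is what makes the Rosenthal inequality unnecessary. Its proof borrows the idea of cross-fitting (Schick, 1986; Chernozhukov et al., 2018), although here the split occurs only in the analysis and the estimator is unchanged. For a related use of leave-one-out arguments in ridge regression, see Mourtada and Rosasco (2022).

**Remark 3.** Assumption 1 permits $K_m\to\infty$, for example with independent standardized regressors having uniformly bounded densities (Mourtada, 2022, Sect. 3.3). It is nevertheless restrictive, here as in Hansen's paper. It fails for a spline with probability mass on both sides of a knot, because a truncated power then vanishes with positive probability. For a power series in a scalar with a density it caps the degree at $1/\alpha$. To see this, apply it to a multiple of $(z-c)^j$, where the distribution function has a positive derivative at $c$. Our proofs use the assumption only through Lemma 1.

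## 3. THE IMSE OF LEAST SQUARES

Let $g(z)=\mathbb E(y_i\mid z_i=z)$, $e_i=y_i-g(z_i)$, and $\sigma_i^2=\mathbb E(e_i^2\mid z_i)$.

**Assumption 2.**

1. $\mathbb E g(z_i)^2<\infty$.
2. There are constants such that $0<\underline\sigma^2\le\sigma_i^2\le\overline\sigma^2<\infty$.

The least-squares estimator is $\widehat g_m(z)=x_m(z)'\widehat\beta_m$, with $\widehat\beta_m=\widehat Q_m^{-1}n^{-1}\sum_i x_{mi}y_i$, and

$$
IMSE_n(m)=\int\mathbb E\left(\widehat g_m(z)-g(z)\right)^2dF(z).
$$

Put $\beta_m=Q_m^{-1}\mathbb E(x_{mi}y_i)$, $r_m(z)=g(z)-x_m(z)'\beta_m$, and $r_{mi}=r_m(z_i)$, so that $\mathbb E(x_{mi}r_{mi})=0$. With

$$
\phi_m^2=\mathbb E r_{mi}^2,\qquad \Omega_m=\mathbb E(x_{mi}x_{mi}'\sigma_i^2),\qquad \Omega_m^*=\mathbb E\left(x_{mi}x_{mi}'(\sigma_i^2+r_{mi}^2)\right),
$$

Hansen's two approximations are

$$
I_n(m)=\phi_m^2+\frac1n\operatorname{tr}(Q_m^{-1}\Omega_m),\qquad I_n^*(m)=\phi_m^2+\frac1n\operatorname{tr}(Q_m^{-1}\Omega_m^*).
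$$

Set $C=(18B)^{1/2}\,\overline\sigma/\underline\sigma$, which depends on neither $m$ nor $n$.

**THEOREM 1.** *Let Assumptions 1 and 2 hold. Whenever $n\ge60\zeta_m^2/\alpha$,*

$$
\left|IMSE_n(m)^{1/2}-I_n(m)^{1/2}\right|\le\frac{C\zeta_m}{\sqrt n}\,I_n(m)^{1/2} \tag{2}
$$

*and*

$$
0\le I_n^*(m)-I_n(m)\le\frac{\zeta_m^2}{n}\,I_n(m). \tag{3}
$$

*Consequently, if $\max_{m\le M_n}\zeta_m^2/n\to0$, then*

$$
\sup_{m\le M_n}\left|\frac{IMSE_n(m)}{I_n(m)}-1\right|\longrightarrow0
\qquad\text{and}\qquad
\sup_{m\le M_n}\left|\frac{IMSE_n(m)}{I_n^*(m)}-1\right|\longrightarrow0. \tag{4}
$$

The limits (4) are the conclusions of Hansen's Theorem 2, and his hypotheses imply ours. He requires $\max_{m\le M_n}\zeta_m^2K_m^{1+\delta}/n\to0$ for some $\delta>0$, which is stronger than our growth condition. He takes $g$ to be continuously differentiable on a compact set, which gives Assumption 2.1. His uniform bound on $Q_m^{-1}$ is not needed.

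## 4. AVERAGES OF NESTED REGRESSIONS

The proof of Theorem 1 bounds a remainder in norm, so it carries over to weighted sums. For $w$ in the unit simplex $\mathcal W_n\subset\mathbb R^{M_n}$, let $IMSE_n(w)$ be the IMSE of $\sum_m w_m\widehat g_m$. Define

$$
I_n(w)=\sum_{m=1}^{M_n}\sum_{j=1}^{M_n}w_mw_j\left(\phi_{m\vee j}^2+\frac1n\operatorname{tr}\left(Q_{m\wedge j}^{-1}\Omega_{m\wedge j}\right)\right), \tag{5}
$$

and define $I_n^*(w)$ by the same formula with $\Omega^*$ in place of $\Omega$. Let $\Psi_n=\max_{m\le M_n}(\zeta_m^2K_m/n)^{1/2}$.

**Assumption 3.** There are functions $\tau_1,\tau_2,\dots$ such that $x_m=(\tau_1,\dots,\tau_m)'$.

**THEOREM 2.** *If Assumptions 1–3 hold and $\Psi_n\to0$, then*

$$
\sup_{w\in\mathcal W_n}\left|\frac{IMSE_n(w)}{I_n(w)}-1\right|\longrightarrow0. \tag{6}
$$

*If also $\zeta_m\le DK_m$ for some constant $D$ and all $m$, then (6) holds with $I_n^*(w)$ in place of $I_n(w)$.*

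The first assertion gives Hansen's Theorem 4 without his Assumption 4, which asks for extra smoothness and for $\phi_m^2>0$. The second is the conclusion of his Theorem 3. That theorem is stated for power series and splines, for which he quotes growth rates implying $\zeta_m=O(K_m)$ under standard conditions. We allow any basis and impose this bound explicitly.

## 5. PROOFS

The assumptions, the estimators, and the quantities in both theorems are unchanged by a nonsingular linear transformation of $x_m$. We therefore take $Q_m=I$, and we omit the subscript $m$ until the last proof. Then

$$
\|x_i\|\le\zeta,\qquad 1\le K=\mathbb E\|x_i\|^2\le\zeta^2,\qquad K\lambda\le\operatorname{tr}\widehat Q\le\zeta^2. \tag{7}
$$

**Proof of Lemma 1.** Assumption 1 with $u=0$ gives probability zero to every proper subspace. Hence each of $x_1,\dots,x_K$ almost surely avoids the span of its predecessors. Since $n\ge K$, we have $\lambda>0$ almost surely.

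For $\|\ell\|=1$, and so also for $\|\ell\|\ge1$,

$$
\mathbb E|\ell'x_i|^{-\alpha/2}=\int_0^\infty\mathbb P\left(|\ell'x_i|<t^{-2/\alpha}\right)dt\le\eta^{-\alpha/2}+\int_1^\infty\psi t^{-2}dt=L.
$$

Put $k=\alpha n/4\ge5\zeta^2$. For $\|\ell\|\ge1$, the arithmetic–geometric mean inequality and independence give

$$
\mathbb E(\ell'\widehat Q\ell)^{-k}\le\mathbb E\prod_{i=1}^n|\ell'x_i|^{-\alpha/2}\le L^n.
$$

Scale Lebesgue measure on $\mathbb R^K$ so that the unit ball has volume one. By Tonelli's theorem,

$$
J=\int_{1\le\|\ell\|\le3}(\ell'\widehat Q\ell)^{-k}\,d\ell\qquad\text{satisfies}\qquad\mathbb EJ\le3^KL^n. \tag{8}
$$

Now fix the sample. Let $v$ be a unit eigenvector for $\lambda$, and put $\rho=(K\lambda)^{1/2}/\zeta$. By (7), $\rho\le1$, so the ball with center $2v$ and radius $\rho$ lies in the domain of integration. A uniform point of the unit ball has mean zero and, by symmetry, covariance $cI$ with $c\le1/K$. The average of $\ell'\widehat Q\ell$ over our ball is therefore at most

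$$
4\lambda+\rho^2\operatorname{tr}(\widehat Q)/K\le5\lambda .
$$

Restricting the integral to this ball and applying Jensen's inequality yields

$$
J\ge\rho^K(5\lambda)^{-k}=5^{-k}(K/\zeta^2)^{K/2}\lambda^{-s},\qquad s=k-K/2. \tag{9}
$$

Combine (8) and (9), and use $t\le\exp(t)$ and $k\ge5\zeta^2$:

$$
\mathbb E\lambda^{-s}\le5^k(9\zeta^2/K)^{K/2}L^n\le5^k\exp(9\zeta^2/2)L^n\le\left(15L^{4/\alpha}\right)^k.
$$

Since $s\ge k/2\ge2$ and $L\ge1$, it follows that $\mathbb E\lambda^{-p}\le(\mathbb E\lambda^{-s})^{p/s}\le B$ for $p=1,2$. ∎

**Proof of Lemma 2.** Divide the indices into sets $H_1,H_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, both at least $n/3$. Let $T_j=n^{-1}\sum_{i\in H_j}\xi_i$, and let $\mu_j$ be the smallest eigenvalue of $|H_j|^{-1}\sum_{i\in H_j}x_ix_i'$. Each $x_ix_i'$ is positive semidefinite, so $\lambda\ge\mu_j/3$ for both $j$. Thus

$$
\lambda^{-p}\|T_1+T_2\|^2\le18\left(\mu_2^{-p}\|T_1\|^2+\mu_1^{-p}\|T_2\|^2\right).
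$$

In each product the two factors are independent. Lemma 1 gives $\mathbb E\mu_j^{-p}\le B$. Since the $\xi_i$ are independent and centered, $\mathbb E\|T_1\|^2+\mathbb E\|T_2\|^2=\mathbb E\|\xi_1\|^2/n$. Taking expectations proves (1). ∎

**Proof of Theorem 1.** As in Hansen (2015), we split the score into $S=n^{-1}\sum_i x_ie_i$ and $\gamma=n^{-1}\sum_i x_ir_i$, and condition on the regressors. Since $\widehat\beta-\beta=\widehat Q^{-1}(S+\gamma)$,

$$
\widehat g-g=h+x'R,\qquad h=x'S-r,\qquad R=\widehat Q^{-1}\gamma+(\widehat Q^{-1}-I)S. \tag{10}
$$

For a random function $a(z)$, write $\|a\|_2^2=\int\mathbb E\,a(z)^2dF(z)$. The components of $x$ are orthonormal in $L^2(F)$ and orthogonal to $r$, so

$$
\|h\|_2^2=\phi^2+\mathbb E\|S\|^2=I_n(m),\qquad\|x'R\|_2^2=\mathbb E\|R\|^2.
$$

By the triangle inequality, (2) will follow from

$$
\mathbb E\|R\|^2\le\frac{C^2\zeta^2}{n}\,I_n(m). \tag{11}
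$$

Given $Z=(z_1,\dots,z_n)$, the quantities $\widehat Q$ and $\gamma$ are fixed. The vector $S$ has conditional mean zero and conditional covariance $n^{-2}\sum_i\sigma_i^2x_ix_i'$, which is at most $\overline\sigma^2\widehat Q/n$ in the semidefinite order. Since $(\widehat Q^{-1}-I)\widehat Q^{1/2}=\widehat Q^{-1/2}(I-\widehat Q)$,

$$
\begin{aligned}
\mathbb E\left(\|R\|^2\mid Z\right)&\le\|\widehat Q^{-1}\gamma\|^2+\frac{\overline\sigma^2}{n}\left\|\widehat Q^{-1/2}(I-\widehat Q)\right\|^2\\
&\le\lambda^{-2}\|\gamma\|^2+\frac{\overline\sigma^2}{n}\,\lambda^{-1}\|\widehat Q-I\|^2 .
\end{aligned}
$$

Now $\gamma$ and $\widehat Q-I$ are the sample means of the centered variables $x_ir_i$ and $x_ix_i'-I$. By (7),

$$
\mathbb E\|x_ir_i\|^2\le\zeta^2\phi^2,\qquad\mathbb E\|x_ix_i'-I\|^2=\mathbb E\|x_i\|^4-K\le\zeta^2K.
$$

Applying Lemma 2 to each gives

$$
\mathbb E\|R\|^2\le\frac{18B\zeta^2}{n}\left(\phi^2+\frac{\overline\sigma^2K}{n}\right).
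$$

Because $I_n(m)\ge\phi^2+\underline\sigma^2K/n$, this proves (11) and hence (2).

Inequality (3), which Hansen also uses, follows from

$$
0\le\operatorname{tr}(\Omega^*-\Omega)=\mathbb E\|x_ir_i\|^2\le\zeta^2\phi^2 \tag{12}
$$

and $\phi^2\le I_n(m)$. Finally, (2) and (3) imply (4), since $C$ is the same for all $m$ and $n$. ∎

**Proof of Theorem 2.** Orthonormalize $\tau_1,\tau_2,\dots$ in order, which preserves the nesting, and restore the subscripts in (10). For $m\le j$, the vector $S_m$ consists of the first $m$ components of $S_j$, and both have mean zero. Also $r_m-r_j$ lies in the span of $x_j$, so $\int r_mr_j\,dF=\phi_j^2$. Hence

$$
\int\mathbb E(h_mh_j)\,dF=\phi_j^2+\operatorname{tr}(\Omega_m)/n,
$$

and therefore $\|\sum_m w_mh_m\|_2^2=I_n(w)$.

For large $n$, (11) holds for every $m\le M_n$. The triangle and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
\left|IMSE_n(w)^{1/2}-I_n(w)^{1/2}\right|&\le C\sum_m\frac{\zeta_m}{\sqrt n}\,w_mI_n(m)^{1/2}\\
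&\le C\left(\sum_m\frac{\zeta_m^2}{n}\right)^{1/2}\left(\sum_m w_m^2I_n(m)\right)^{1/2}\le C\Psi_nI_n(w)^{1/2}.
\end{aligned}
$$

In the last step, the first sum is at most $\Psi_n^2$ because $\zeta_m$ is nondecreasing and $K_m=m$. The second sum is the diagonal part of (5), all of whose terms are nonnegative. This proves (6).

For the second assertion, put $t_m=\sum_{j\ge m}w_j$. By (12),

$$
0\le I_n^*(w)-I_n(w)\le2\sum_m\frac{t_m\zeta_m^2}{n}\,w_m\phi_m^2. \tag{13}
$$

Keeping only the terms of (5) with both indices at least $m$ shows that $I_n(w)\ge t_m^2\underline\sigma^2K_m/n$. Since $\zeta_m\le DK_m$,

$$
\frac{t_m\zeta_m^2}{n}\le\frac{\zeta_m^2}{\underline\sigma\sqrt{nK_m}}\,I_n(w)^{1/2}\le\frac{D\Psi_n}{\underline\sigma}\,I_n(w)^{1/2}.
$$

Moreover $\phi_m^2=\int g\,r_m\,dF$, so

$$
\sum_m w_m\phi_m^2\le\|g\|_2\Big\|\sum_m w_mr_m\Big\|_2=\|g\|_2\Big(\sum_{m,j}w_mw_j\phi_{m\vee j}^2\Big)^{1/2}\le\|g\|_2\,I_n(w)^{1/2}.
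$$

The right side of (13) is thus at most $(2D\|g\|_2/\underline\sigma)\,\Psi_nI_n(w)$. Hence $I_n^*(w)/I_n(w)\to1$ uniformly in $w$, and the assertion follows from (6). ∎
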